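# Graduated α-Pass: A Linear-Time 9/10-Approximation and an Approximation Scheme for Potts Clique Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing in collective graphical models repeatedly labels a clique of $n$ vertices with $m$ labels so as to maximize vertex scores plus a Potts potential. Gupta, Sarawagi and Diwan (2010) obtained a ratio of $\frac{13}{15}$ for this problem in $O(mn\log n)$ time, and $\frac89$ in $O(m^2n\log n)$ time. They conjectured that their generalized α-pass algorithm attains $\frac{4q}{4q+1}$ in $O(m^qn\log n)$ time.

We give a deterministic algorithm, *graduated α-pass*, with ratio $\frac9{10}$ in $O(mn)$ time and ratio $\frac{8q}{8q+1}$ in $O(m^qn)$ time for every fixed $q\ge2$. The problem therefore has a polynomial-time approximation scheme for an unbounded number of labels. We show that it has no efficient scheme unless FPT = W[1]. We also settle the conjecture: it holds for $q\le3$ and fails for all $q\ge4$, because no value of $q$ takes generalized α-pass beyond $\frac{15}{16}$.

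**Keywords:** graphical models, clique inference, Potts potential, approximation schemes, expansion moves

## 1. Introduction

Collective models for information extraction encourage the occurrences of a token to take the same label. A common way to do so is to join the occurrences in a clique and reward every agreeing pair. Computing a message out of such a clique amounts to maximizing

$$F(\mathbf y)=\sum_{i=1}^n\psi_{iy_i}+\lambda\sum_{y=1}^m n_y(\mathbf y)^2, \tag{1}$$

where $\psi_{iy}\ge0$ is the score of label $y$ at vertex $i$, $\lambda>0$, and $n_y(\mathbf y)$ counts the vertices labeled $y$. This is **Potts clique inference**.

Gupta et al. (2007, 2010) proved the problem NP-hard and introduced the α-pass algorithm. Their algorithm guesses the most frequent label and its count, and thereby secures the optimal vertex score together with the largest term of the clique score. Its generalization guesses a set of at most $q$ labels and their total count. To our knowledge, their ratios of $\frac{13}{15}$ for $q=1$ and $\frac89$ for $q=2$ are the best published guarantees in near-linear and in polynomial time, respectively, when $m$ is part of the input.

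We show that more than half of the clique score of the labels that were *not* guessed can also be secured, up to an arbitrarily small error. This costs only a constant number of further sweeps over the input.

### 1.1 Contributions

Let $\mathbf y^*$ maximize (1). Our main result is the following.

**Theorem 1** *For every integer $q\ge1$, graduated α-pass computes in time $(2q)^{O(q)}m^qn$ a labeling $\hat{\mathbf y}$ with*

$$F(\hat{\mathbf y})\ge\tfrac9{10}F(\mathbf y^*)\quad\text{if }q=1,\qquad F(\hat{\mathbf y})\ge\tfrac{8q}{8q+1}F(\mathbf y^*)\quad\text{if }q\ge2.$$

Table 1 compares this with the earlier bounds. Taking $q=\lceil1/(8\eta)\rceil$ gives a $(1-\eta)$-approximation for any $\eta>0$.

| Parameter | Gupta et al. (2010), time $O(m^qn\log n)$ | Theorem 1, time $O(m^qn)$ |
|---|---|---|
| $q=1$ | $13/15\approx0.867$ | $9/10$ |
| $q=2$ | $8/9\approx0.889$ | $16/17\approx0.941$ |
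| fixed $q\ge3$ | $8/9$ proved, $4q/(4q+1)$ conjectured | $8q/(8q+1)$ |

Table 1: Approximation ratios for Potts clique inference.

We prove three further results.

- The degree of the running time must grow with the accuracy unless FPT = W[1] (Theorem 2).
- The conjectured ratio for generalized α-pass is correct for $q=3$ and false for $q\ge4$ (Theorems 7 and 8). Our guarantee for $q=2$ exceeds the worst-case ratio of that algorithm for every $q$.
- The energy minimization version also has an approximation scheme (Theorem 9).

Running times count arithmetic operations and comparisons. The hidden constants are large, and we make no empirical claims.

### 1.2 Outline

Section 2 fixes notation and states the hardness result. Section 3 presents and analyzes the algorithm. Section 4 compares it with generalized α-pass and treats minimization. Sections 5 and 6 cover related work and open questions. The longer proofs are in Appendix A.

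## 2. Clique Inference with Potts Potentials

Except when constructing instances, we divide (1) by $\lambda n^2$ and rescale the vertex scores accordingly. The objective becomes

$$F(\mathbf y)=\psi(\mathbf y)+C(\mathbf y),\qquad \psi(\mathbf y)=\sum_i\psi_{iy_i},\qquad C(\mathbf y)=\sum_{y=1}^mp_y(\mathbf y)^2,$$

with $p_y=n_y/n$. The vertices with a given label form a *class*, and the *mass* of a vertex set is its size divided by $n$. We assume $m\ge2$, and pad lists of masses with zeros when needed.

A message requires one vertex to be clamped to a label $y$. In (1), this is equivalent to deleting the vertex, adding $2\lambda$ to every remaining $\psi_{iy}$, and adding a non-negative constant to $F$. Our ratios therefore also hold for the clamped problem.

We begin with a limit on what an approximation scheme can achieve.

**Theorem 2** *Unless FPT = W[1], no algorithm achieves ratio $1-\eta$ for every $\eta>0$ in time $f(1/\eta)(mn)^{O(1)}$, for any computable $f$.*

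**Proof** See Appendix A.1. ■

## 3. Algorithms for Clique Inference

We often replace a square by one of its tangents, using

$$2sx-s^2=x^2-(x-s)^2. \tag{2}$$

We call $s$ a *price*. Prices come from the grid $\Gamma=\{0,\delta,2\delta,\dots,1\}$, where $1/\delta$ is an integer.

### 3.1 Expansion Moves with a Null Label

Add a *null* label $0$ that earns no clique score. Its vertex scores are numbers $\psi_{i0}=u_i\ge\max_{y\ge1}\psi_{iy}$, to be chosen later. For a *partial labeling* $\mathbf z\in\{0,\dots,m\}^n$, put

$$\psi_u(\mathbf z)=\sum_i\psi_{iz_i},\qquad C(\mathbf z)=\sum_{y\ge1}p_y(\mathbf z)^2.$$

A *move* from $\mathbf z$ is a partial labeling $\mathbf z'$ such that, for some label $\alpha\ge1$, we have $z'_i\in\{z_i,\alpha,0\}$ for all $i$. Its *value at strength* $\mu\in[0,1]$ is $\psi_u(\mathbf z')+\mu C(\mathbf z')$.

**Claim 3.1** *If $\mathbf z$ uses fewer than $T$ non-null labels, a move whose value is within $T\delta^2$ of the best can be found in $O(mn/\delta^2)$ time.*

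**Proof** Fix $\alpha$, and let $Y$ be the set of non-null labels of $\mathbf z$ other than $\alpha$. We maximize

$$\psi_u(\mathbf z')+\mu\sum_{y\in Y\cup\{\alpha\}}\big(2s_yp_y(\mathbf z')-s_y^2\big)$$

jointly over moves for $\alpha$ and prices $s_y\in\Gamma$. By (2), this expression never exceeds the value of $\mathbf z'$, and for suitable prices it is within $T\delta^2$ of that value.

Fix $s_\alpha$ and let $e_i=\max(u_i,\ \psi_{i\alpha}+2\mu s_\alpha/n)$. Apart from the constant $-\mu s_\alpha^2$, the maximization separates over the classes of $\mathbf z$. A vertex with $z_i\in\{0,\alpha\}$ contributes $e_i$. The class of $y\in Y$ contributes

$$\max_{s\in\Gamma}\Big(\sum_{i:z_i=y}\max(e_i,\ \psi_{iy}+2\mu s/n)-\mu s^2\Big).$$

This takes $O(n/\delta)$ time for each of the $O(m/\delta)$ pairs $(\alpha,s_\alpha)$. ■

**Claim 3.2** *Let $\mathbf w$ be a partial labeling with at most $g$ non-null labels, where $g\ge1$, and let $\rho=1-1/g$. From any $\mathbf z$ there is a move whose value at strength $\mu$ is at least*

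$$\rho\,\psi_u(\mathbf z)+\mu\rho^2C(\mathbf z)+\frac{\psi_u(\mathbf w)+\mu C(\mathbf w)}g.$$

**Proof** Partition the vertices into $g$ possibly empty blocks, so that each non-null class of $\mathbf w$ lies in a block of its own. The null vertices of $\mathbf w$ are placed arbitrarily. The $j$th move copies $\mathbf w$ on block $j$ and keeps $\mathbf z$ elsewhere. The average vertex score of these $g$ moves is $\rho\,\psi_u(\mathbf z)+\psi_u(\mathbf w)/g$.

Let $c_j$ be the mass of the non-null class of $\mathbf w$ in block $j$, or zero if there is none. Let $x_{jy}$ be the mass of the vertices outside block $j$ that $\mathbf z$ labels $y$. The $j$th move has clique score at least $c_j^2+\sum_{y\ge1}x_{jy}^2$. The average of $x_{jy}$ over $j$ is $\rho\,p_y(\mathbf z)$. By convexity, the average clique score is at least $C(\mathbf w)/g+\rho^2C(\mathbf z)$. Some move is at least as good as the average. ■

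### 3.2 Graduated α-pass Algorithm

Claim 3.2 discounts the current vertex score by $\rho$ and the current clique score by $\rho^2$. We compensate by increasing the strength by a factor $1/\rho$ after each move. The $q-1$ largest classes are handled separately: we guess their labels and prices, and fold the prices into the null scores.

> **Algorithm 1: Graduated α-pass**
>
> **Input:** scores $\psi$, an integer $q\ge1$, and $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer.
>
> Set $G=4/\varepsilon$, $T=\lceil G\ln G\rceil$ and $\delta=1/(qGT)$.
>
> For each $\mathbf t\in\Gamma^m$ with at most $q-1$ non-zero entries, and each $g\in\{1,\dots,G\}$:
>
> 1. Set $u_i=\max_{y\ge1}(\psi_{iy}+2t_y/n)$ and $\rho=1-1/g$. Let $\mathbf z^T$ be null everywhere.
> 2. For $k=T-1,\dots,0$, obtain $\mathbf z^k$ from $\mathbf z^{k+1}$ by Claim 3.1 at strength $\rho^k$, where $0^0=1$.
> 3. Give each null vertex $i$ of $\mathbf z^0$ a label attaining the maximum in $u_i$, and record the result.
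>
> **Output:** the best labeling $\hat{\mathbf y}$ among those recorded and the $m$ constant labelings.

A move introduces at most one non-null label, so Claim 3.1 always applies. The running time is $(2q/\varepsilon)^{O(q)}m^qn$. Define

$$\beta_g=\frac g{2g-1}=\frac12+\frac1{4g-2}.$$

**Theorem 3** *For every labeling $\mathbf y$, with class masses $p_1\ge p_2\ge\cdots$, and every integer $g\ge1$,*

$$F(\hat{\mathbf y})\ge\psi(\mathbf y)+\sum_{j<q}p_j^2+\beta_g\sum_{j=q}^{q+g-1}p_j^2-\varepsilon.$$

**Proof** Name the labels in decreasing order of mass, and first suppose $g\le G$. Consider the iteration with this $g$ in which $t_j$ is $p_j$ rounded down to $\Gamma$ for $j<q$, and all other entries of $\mathbf t$ are zero. Let $\mathbf w$ agree with $\mathbf y$ on classes $q,\dots,q+g-1$ and be null elsewhere. By the choice of $u$ and by (2),

$$\psi_u(\mathbf w)-\|\mathbf t\|^2\ge\psi(\mathbf y)+\sum_{j<q}p_j^2-q\delta^2. \tag{3}$$

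Let $\Phi_k=\rho^k\psi_u(\mathbf z^k)+\rho^{2k}C(\mathbf z^k)$. Apply Claims 3.1 and 3.2 at strength $\rho^k$, and multiply by $\rho^k$. This gives

$$\Phi_k\ge\Phi_{k+1}+\frac{\rho^k\psi_u(\mathbf w)+\rho^{2k}C(\mathbf w)}g-T\delta^2.$$

The null label has the highest score at each vertex, so $\Phi_T\ge\rho^T\psi_u(\mathbf w)$. Summing over $k$, and using $g(1-\rho)=1$ and $g(1-\rho^2)=1/\beta_g$, we get

$$\psi_u(\mathbf z^0)+C(\mathbf z^0)\ge\psi_u(\mathbf w)+\beta_g(1-\rho^{2T})C(\mathbf w)-T^2\delta^2. \tag{4}$$

Suppose Step 3 sends mass $x_y$ to label $y$. The vertex score falls by $\sum_y2t_yx_y$, while the clique score rises by at least $\sum_yx_y^2$. By (2),

$$F(\hat{\mathbf y})\ge\psi_u(\mathbf z^0)+C(\mathbf z^0)-\|\mathbf t\|^2. \tag{5}$$

Each of $q\delta^2$, $\rho^{2T}$ and $T^2\delta^2$ is at most $1/G$, and $\beta_gC(\mathbf w)\le1$. Hence (3)–(5) prove the bound with error $3/G$.

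For $g>G$, use the bound for $G$. We have $\beta_G\ge\beta_g$, and the omitted squares sum to at most $p_{G+1}\le1/G$. The total error is at most $4/G=\varepsilon$. ■

### 3.3 An Additive Bound

We first derive an additive guarantee, and then sharpen it to the ratios of Theorem 1. From now on $p_1\ge p_2\ge\cdots$ are the masses of $\mathbf y^*$, with labels named in this order. Write

$$C^*=C(\mathbf y^*),\qquad L=F(\mathbf y^*)-F(\hat{\mathbf y}),\qquad p=p_q,\qquad R=\sum_{j\ge q}p_j,\qquad Q=\sum_{j\ge q}p_j^2.$$

Note that $p\le R\le1-(q-1)p$. Theorem 3 says that $L\le\ell+\varepsilon$, where

$$\ell=Q-\max_{g\ge1}\ \beta_g\sum_{j=q}^{q+g-1}p_j^2.$$

The quantity $D=pR-Q=\sum_{j\ge q}p_j(p-p_j)\ge0$ measures how unequal the unguessed classes are.

**Claim 3.3** *We have $\ell\le p(R-p)$ and $\ell\le pR/2-p^2/4-D/4$.*

**Proof** The first bound follows by taking $g=1$. The second is equivalent to $\ell\le(pR+Q-p^2)/4$, and is trivial if $p=0$. Otherwise put $x_j=p_{q+j-1}/p$, so that $x_1=1$. We must find $g$ with

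$$\sum_{j\le g}\varphi_g(x_j)+\sum_{j>g}\frac{x_j-3x_j^2}4\ge\frac14,\qquad\text{where }\ \varphi_g(x)=\frac{x-x^2}4+\frac{x^2}{4g-2}.$$

Let $b$ be the number of indices with $x_j>1/3$. If $b\le3$ and $x_2\le1/2$, take $g=1$. The first sum is $1/2$. The second has at most two negative terms, each at least $-1/16$.

Otherwise take $g=b\ge2$. The second sum is non-negative. The function $\varphi_g$ is concave, so its minimum on an interval is at an endpoint.

- If $g=2$, then $x_2>1/2$, and the first sum is at least $\frac16+\frac5{48}=\frac{13}{48}$.
- If $g=3$, then $x_2>1/2$ and $x_3>1/3$, and the first sum is at least $\frac1{10}+\frac7{80}+\frac1{15}=\frac{61}{240}$.
- If $g\ge4$, then $\varphi_g(1)>\frac1{4g}$ and $\varphi_g(\frac13)>\frac1{18}+\frac1{36g}\ge\frac1{4g}$. Each of the $g$ terms therefore exceeds $\frac1{4g}$. ■

**Theorem 4** *In the units of (1), $F(\hat{\mathbf y})\ge F(\mathbf y^*)-\big(\frac1{8q-4}+\varepsilon\big)\lambda n^2$. This holds for vertex scores of either sign.*

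**Proof** Claim 3.3 and $R\le1-(q-1)p$ give

$$\ell\le\frac p2-\frac{(2q-1)p^2}4-\frac D4. \tag{6}$$

The right side is at most $1/(8q-4)$. Non-negativity of the scores has not been used so far. ■

### 3.4 Multiplicative Bounds

With non-negative scores, a constant labeling has value at least $1$. Write $F(\hat{\mathbf y})=1+a$ with $a\ge0$. The next claim shows that a large loss $L$ forces a large surplus $a$.

**Claim 3.4** *Let $\hat{\mathbf y}$ be at least as good as every constant labeling. Suppose also that $F(\hat{\mathbf y})\ge\psi(\mathbf y)+\max_yp_y(\mathbf y)^2-\varepsilon$ for all $\mathbf y$. Then*

$$L\le C^*-(p_1+p_2)^2+a+\varepsilon, \tag{7}$$

$$L\le\sum_{j\ge2}\min(a-p_j,\ p_j)+\varepsilon. \tag{8}$$

**Proof** Let $\Psi_j$ be the vertex score that $\mathbf y^*$ earns on class $j$. The constant labeling $j$ shows that $\Psi_j\le a$.

Let $J\subseteq\{2,\dots,m\}$ have total mass $\tau$. Apply the second hypothesis to the labeling that keeps the classes in $J$ and gives label $1$ to every other vertex. We obtain

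$$\Psi_1+\sum_{j\in J}\Psi_j+(1-\tau)^2-\varepsilon\le F(\hat{\mathbf y}).$$

Bounding each remaining $\Psi_j$ by $a$ gives

$$L\le C^*-(1-\tau)^2+(m-1-|J|)\,a+\varepsilon.$$

For (7), take $J=\{3,\dots,m\}$. For (8), take $J=\{j\ge2:2p_j<a\}$, and use $(1-\tau)^2\ge1-2\tau$ and $C^*\le p_1=1-\sum_{j\ge2}p_j$. ■

Algorithm 1 satisfies these hypotheses, by Theorem 3 with $g=1$. The next two theorems together prove Theorem 1.

**Theorem 5** *If $q\ge2$ and $\varepsilon=1/(720q^5)$, then $F(\hat{\mathbf y})\ge\frac{8q}{8q+1}F(\mathbf y^*)$.*

**Proof** Suppose instead that $8qL>1+a$. Then $L>1/(8q)$ and $\ell\ge L-\varepsilon>1/(9q)$. By (6), $p>2/(9q)$.

Claim 3.3 also gives $\ell\le2R^2/9$: use its first bound when $p\ge2R/3$ and its second otherwise. Hence $R^2>1/(2q)$, and so $R>1/q$.

We next bound $a$ from below. In (8), each term with $2\le j<q$ is at most $a-p$. For $j\ge q$, we bound the minimum by a weighted average:

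$$\min(a-p_j,\ p_j)\le\frac{p_j}p(a-p_j)+\Big(1-\frac{p_j}p\Big)p_j=\frac{p_j}p(a-p)+\frac{2p_j(p-p_j)}p.$$

With $N=q-2+R/p$, it follows that $L\le N(a-p)+2D/p+\varepsilon$. We have $N\ge1$ and $1/q\le pN\le1-p$. Therefore

$$a\ge p+\frac LN-\frac{2D}{pN}-\frac\varepsilon N\ge p+\frac p{8q(1-p)}-2qD-\varepsilon.$$

On the other hand, with $v=2qp$, inequality (6) gives

$$8qL\le2v-v^2+vp-2qD+8q\varepsilon.$$

Substitute both bounds into $8qL>1+a$. The terms in $D$ cancel, leaving

$$\frac p{8q(1-p)}-(v-1)(1+p-v)<9q\varepsilon=\frac1{80q^4}. \tag{9}$$

If $v\notin(1,1+p)$, the product in (9) is non-positive. The left side is then at least $p/(8q)>1/(36q^2)$, a contradiction.

If $v\in(1,1+p)$, the product is at most $p^2/4$, while

$$\frac p{8q(1-p)}=\frac{p^2}{4v(1-p)}>\frac{p^2}{4(1-p^2)}\ge\frac{p^2}4+\frac{p^4}4.$$

Here $p>1/(2q)$, so the left side of (9) exceeds $1/(64q^4)$. This is again a contradiction. ■

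**Theorem 6** *If $q=1$ and $\varepsilon=1/720$, then $F(\hat{\mathbf y})\ge\frac9{10}F(\mathbf y^*)$.*

**Proof** See Appendix A.2. ■

## 4. Comparison with Existing Approximation Bounds

### 4.1 Generalized α-pass

The algorithm of Gupta et al. (2010, Section 5.2.1) tries every set $A$ of at most $q$ labels and every count $k$. It ranks the vertices by the margin $\max_{y\in A}\psi_{iy}-\max_{y\notin A}\psi_{iy}$. The first $k$ vertices take their best label in $A$, and the others take their best label outside $A$. This candidate maximizes the vertex score among labelings with exactly $k$ vertices labeled from $A$.

Gupta et al. proved the ratio $\frac{4q}{4q+1}$ for $q=1,2$ and conjectured it for all $q$. Exactly one further case is true.

**Theorem 7** *Generalized α-pass with $q=3$ has ratio at least $\frac{12}{13}$.*

**Proof** See Appendix A.3. ■

**Theorem 8** *For every $q$, the worst-case ratio of generalized α-pass is at most $\frac{15}{16}$. In particular, it is below $\frac{4q}{4q+1}$ for all $q\ge4$.*

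**Proof** We use the units of (1), with $\lambda=1$ and $n=12N$. There are groups $U_1,U_2,U_3$ of $2N$ vertices each, a group $U_4$ of $3N$ vertices, and groups $Z_1,Z_2,Z_3$ of $N$ vertices each. The labels are $1,2,3,4$ and one private label for each vertex of $U_1\cup\dots\cup U_4$.

Let $c_1=c_2=c_3=18N$ and $c_4=12N$, so that $c_j|U_j|=36N^2$. A vertex of $U_j$ scores $c_j$ with label $j$ and $c_j+1$ with its private label. A vertex of $Z_j$ scores $1$ with label $j$. Every other score is zero. Giving label $j$ to $U_j$ and label $4$ to every $Z_j$ yields $144N^2+48N^2=192N^2$.

*Structure of a candidate.* Thresholding the margin is the same as adding a common bonus to the labels in $A$ and giving every vertex a best label. We may assume the bonus is non-negative, by replacing $A$ with its complement if necessary. Every candidate therefore satisfies the following for some label set $A$:

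1. If $j\notin A$, no vertex of $U_j$ has label $j$.
2. If $j\in A$ and $j\le3$, every vertex of $Z_j$ has label $j$.

Make every vertex that holds its own private label null. This lowers the sum of squared counts by at most $2n$. Call a vertex of $U_j$ *displaced* if it is neither null nor labeled $j$, and charge it $c_j$. The candidate scores at most $144N^2+3n+B$, where $B$ is the sum of the squared non-null counts minus the charges.

*Bounding $B$.* The quantity $B$ is convex in the numbers of vertices of each group that take each label. Conditions 1 and 2 only forbid certain group–label pairs. Subject to them, $B$ is therefore maximized when every group is labeled uniformly. Suppose $d$ of the groups $U_j$ are then displaced, for a total charge of $36dN^2$.

The other $4-d$ groups are null or lie in distinct classes, and each has at least $2N$ vertices. The sum of squares is thus at most $(8^2+2^2+2^2)N^2$ if $d=1$, at most $(10^2+2^2)N^2$ if $d=2$, and at most $144N^2$ if $d\ge3$. In each case $B\le36N^2$.

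Now let $d=0$. If $U_4$ is null, then $B\le(5^2+2^2+2^2)N^2$. Otherwise, suppose $r$ of $U_1,U_2,U_3$ are non-null. By conditions 1 and 2, each of these shares its label with the corresponding $Z_j$. This gives $r+1$ classes of at least $3N$ vertices, with $(3-r)N$ further non-null vertices to place. Hence $B\le((6-r)^2+9r)N^2\le36N^2$.

Every candidate therefore scores at most $180N^2+36N$. Letting $N\to\infty$ gives the bound $180/192=15/16$. ■

### 4.2 The Minimization Objective

The energy version of the problem minimizes

$$E(\mathbf y)=\sum_i\theta_i(y_i)+\frac\gamma2\Big(n^2-\sum_yn_y^2\Big),\qquad\theta\ge0,\ \gamma>0.$$

Gupta et al. (2010) give ratio $\frac32$ for $q=1$ and $\frac{1+\sqrt2}2\approx1.207$ for $q=2$. With $q=2$ we come arbitrarily close to $\frac87\approx1.143$.

**Theorem 9** *For fixed $q\ge2$ and $\eta>0$, the energy can be approximated within $1+\frac1{8q-9}+\eta$ in $O(m^qn+mn\log n)$ time.*

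**Proof** Divide $E$ by $\gamma n^2/2$, and let $\psi_{iy}$ be a large constant minus the rescaled $\theta_i(y)$. Then $E+F$ is constant, and $E(\mathbf y^*)\ge1-C^*\ge1-p_1$. Run both α-pass and Algorithm 1 with $\varepsilon\le\eta^2$, and keep the better output.

The output of α-pass scores at least $\psi(\mathbf y^*)+p_1^2$. If $1-p_1\le\eta$, its loss is at most $(1-p_1)^2\le\eta E(\mathbf y^*)$.

Otherwise $\varepsilon\le\eta E(\mathbf y^*)$, and it suffices to show $(8q-9)\ell\le1-p_1$. Let $M=(q-2)p+R\le1-p_1$ and $\ell_0=pR/2-p^2/4$. Then $\ell\le\ell_0$, $p^2/4\le\ell_0$ and $M+p\le1$. By the AM–GM inequality,

$$8(q-1)\ell_0=4(q-1)p\Big(R-\frac p2\Big)\le\Big(M+\frac p2\Big)^2=M(M+p)+\frac{p^2}4\le M+\ell_0.$$

Thus $(8q-9)\ell\le M\le1-p_1$. ■

## 5. Related Work

### 5.1 Potts Inference

The closest work is that of Gupta et al. (2007, 2010). We take from them the problem, the idea of guessing dominant labels and counts, and the use of constant labelings to turn an additive bound into a ratio. Expansion moves are due to Boykov et al. (2001), and Gupta et al. compute them on cliques by dynamic programming. They also show that ordinary α-expansion guarantees no more than $\frac12$ for (1). Our moves differ in the null label and the changing strength.

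On general graphs, the rounding of Kleinberg and Tardos (2002) keeps, in expectation, the vertex score and half of the agreement score of a linear program. Etesami (2021) applies this rounding to welfare problems with positive externalities. Theorem 3 with $q=1$ is a guarantee of the same kind for cliques, with the coefficient $\beta_g$ and in linear time. For the related Maximum Happy Edges problem on general graphs, Zhang et al. (2018) obtain a ratio of $0.8535$.

### 5.2 Dense Constraint Satisfaction

Dense constraint satisfaction problems have approximation schemes when the alphabet is fixed (Arora et al., 1999). For growing alphabets the general schemes take quasi-polynomial time; see Manurangsi and Moshkovitz (2015). They do not give a polynomial-time scheme for (1).

### 5.3 Techniques

Changing the weight of one part of an objective during a greedy process follows the distorted objectives of Feldman (2021) and Harshaw et al. (2019), which were designed for sums of submodular and linear functions. Enumerating the few largest parts of an optimum is a classical device (Sahni, 1975), and the linearization (2) is standard. The proof of Theorem 2 uses a set-and-complement gadget in the style of Lund and Yannakakis (1994). Codes were used to create gaps in parameterized covering problems by Karthik et al. (2019).

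## 6. Conclusions and Future Work

Potts clique inference has a $\frac9{10}$-approximation in linear time and an $\frac{8q}{8q+1}$-approximation in $O(m^qn)$ time. Generalized α-pass cannot approach the optimum, because it gives the same bonus to all the labels it guesses. Separate prices remove this obstacle, and graduated moves recover more than half of the remaining clique score.

We do not know the best ratio achievable in linear time, and we do not claim that our ratios are tight. It would be useful to test the algorithm with coarse grids and few moves inside cluster message passing, and to extend it to other convex potentials of the label counts.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

We reduce from Multicolored Clique, which is W[1]-hard with parameter $k$ (Fellows et al., 2009). Its input is a $k$-partite graph on $V=V_1\cup\dots\cup V_k$, and it asks for a clique with one node in each part. Assume $k\ge3$ and that no part is empty. Put $K=\binom k2$.

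*Construction.* Choose $\Delta=2^d$ with $|V|<\Delta\le2|V|$. Assign distinct linear hyperplanes $H_v\subset\mathbb F_2^d$ to the nodes. For $u\ne v$, both $H_u\cap H_v$ and $H_u\setminus H_v$ have $\Delta/4$ points.

For each ordered pair $i\ne j$, create a copy $X_{ij}$ of $\mathbb F_2^d$. The points of these copies are the vertices of our instance, so $n=Kb$ with $b=2\Delta$. Let $\sigma_i$ be a cyclic permutation of $\{1,\dots,k\}\setminus\{i\}$.

The labels are the edges of the graph. An edge $uv$ with $u\in V_i$ and $v\in V_j$ *covers* the following $b$ points:

- $H_u$ in $X_{ij}$, and its complement in $X_{i\sigma_i(j)}$;
- $H_v$ in $X_{ji}$, and its complement in $X_{j\sigma_j(i)}$.

Set $\lambda=1$. A point scores $2n$ with a label that covers it, and zero with any other label.

*If a clique exists,* its $K$ edges cover each point exactly once. The optimum is then at least $2n^2+nb$. In particular, we may reject any instance in which some point is covered by no label. Assume there is no such point, so that $m\ge K$.

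*If no clique exists,* then among any $K$ edges, two cover at least $\Delta/4=b/8$ common points. If two of the edges join the same parts $V_i,V_j$, this happens in $X_{ij}$. Otherwise there is one edge for each pair of parts; let $u_{ij}$ be the endpoint in $V_i$ of the edge for $\{i,j\}$. Since the edges do not form a clique, $u_{ij}\ne u_{i\sigma_i(j)}$ for some $i,j$. The two corresponding edges share $\Delta/4$ points of $X_{i\sigma_i(j)}$.

An optimal labeling gives each point a covering label, since switching to one gains $2n$ in vertex score and loses less than $2n$ in clique score. All its counts are therefore at most $b$. Two of the $K$ largest counts sum to at most $2b-b/8$, so the $K$th largest is at most $15b/16$. The labels of rank $K$ and beyond hold at least $n-(K-1)b=b$ points. Hence

$$nb-\sum_yn_y^2=\sum_yn_y(b-n_y)\ge\frac{b^2}{16}.$$

Since $2n^2+nb\le3K^2b^2$, the optimum is at most $\big(1-\frac1{48K^2}\big)(2n^2+nb)$.

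An algorithm as in the statement, run with $\eta=1/(50K^2)$, would distinguish the two cases in fixed-parameter time. ■

### A.2 Proof of Theorem 6

This proof and the next each reduce to maximizing a convex function over a small polytope.

**Claim A.1** *Let $h(0)=0$, and let the increments $h(j)-h(j-1)$, for $1\le j\le k$, be positive and strictly decreasing. Every vertex of the polytope*

$$\{x_1\ge\dots\ge x_k\ge0:\ x_1+\dots+x_j\le h(j)\text{ for }1\le j\le k\}$$

*is determined by a set $J\subseteq\{1,\dots,k\}$ as follows: $x_1+\dots+x_j=h(j)$ for $j\in J$, and $x_j=x_{j+1}$ for $j\notin J$, where $x_{k+1}=0$.*

**Proof** If the $j$th partial sum equals $h(j)$, then $x_j\ge h(j)-h(j-1)>x_{j+1}$. So at most one of the two constraints indexed by $j$ is tight. A vertex needs $k$ tight constraints, and hence has exactly one for each $j$. ■

Write $P_j=p_1+\dots+p_j$ and $S_j=p_1^2+\dots+p_j^2$, and let $W=\max_g\beta_gS_g$. Theorem 3 gives $L\le C^*-W+\varepsilon$. Taking $g=m$ shows that $C^*\le2W$.

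Suppose for contradiction that $9L>1+a$. Then $W\ge L-\varepsilon>1/10$, so $9\varepsilon=1/80<W/8$. By (7), $8L>1+P_2^2-C^*-\varepsilon$. It follows that

$$9C^*-1-P_2^2>8W-9\varepsilon>\tfrac{63}8W.$$

The classes after the fourth can be dropped from the left side. Indeed, with $M=1-P_4$,

$$1-P_4^2=(2P_4+M)M\ge9p_5M\ge9\sum_{j\ge5}p_j^2.$$

Thus $9S_4-P_4^2-P_2^2>\frac{63}8W$. In terms of $x_j=p_j^2/W$, this says that $H(x)>7.875$, where

$$H(x)=9\sum_{j=1}^4x_j-\Big(\sum_{j=1}^4\sqrt{x_j}\Big)^2-\big(\sqrt{x_1}+\sqrt{x_2}\big)^2.$$

The function $H$ is convex because each $\sqrt{x_ix_j}$ is concave. By the definition of $W$, the point $x$ lies in the polytope of Claim A.1 with $k=4$ and $h(j)=2-1/j$ for $j\ge1$. Table 2 lists its vertices. Every value is below $7.875$, a contradiction. The largest is $\frac{34}3-2\sqrt3$. ■

| $x$ | $H(x)\le$ | $x$ | $H(x)\le$ |
|---|---|---|---|
| (0, 0, 0, 0) | 0 | (7/16, 7/16, 7/16, 7/16) | 7 |
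| (1, 0, 0, 0) | 7 | (1, 1/4, 1/4, 1/4) | 7.25 |
| (3/4, 3/4, 0, 0) | 7.5 | (3/4, 3/4, 1/8, 1/8) | 6.81 |
| (1, 1/2, 0, 0) | 7.68 | (1, 1/2, 1/8, 1/8) | 7.01 |
| (5/9, 5/9, 5/9, 0) | 7.78 | (5/9, 5/9, 5/9, 1/12) | 7.16 |
| (1, 1/3, 1/3, 0) | 7.87 | (1, 1/3, 1/3, 1/12) | 7.30 |
| (3/4, 3/4, 1/6, 0) | 7.42 | (3/4, 3/4, 1/6, 1/12) | 6.86 |
| (1, 1/2, 1/6, 0) | 7.62 | (1, 1/2, 1/6, 1/12) | 7.06 |

Table 2: The sixteen vertices in the proof of Theorem 6.

### A.3 Proof of Theorem 7

Let $\hat{\mathbf y}$ now be the output of generalized α-pass with $q=3$, and define $L$ and $a$ from it. Given any labeling, take $A$ to be its $j\le\min(3,m)$ most frequent labels and $k$ to be their total count. The resulting candidate has at least the same vertex score. By the Cauchy–Schwarz inequality, its clique score is at least $(k/n)^2/j$.

The constant labelings are also candidates, so Claim 3.4 holds with $\varepsilon=0$. Moreover, $L\le C^*-W$, where now $W=\max_{j\le3}P_j^2/j$.

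We need $12L\le1+a$. By (7), it is enough to prove $12C^*-1-P_2^2\le11W$. With $M=1-P_3$, we have $C^*\le S_3+p_3M$ and

$$12p_3M-(1-P_3^2)=2(6p_3-P_3)M-M^2\le(6p_3-P_3)_+^2,$$

where $r_+=\max(r,0)$. It therefore suffices to show that

$$12S_3-P_3^2-P_2^2+(6p_3-P_3)_+^2\le11W.$$

The left side is homogeneous of degree two in $(p_1,p_2,p_3)$. It is also convex, since $P_3^2+P_2^2\le5S_3$ for all real vectors. The point $(p_1,p_2,p_3)/\sqrt W$ lies in the polytope of Claim A.1 with $k=3$ and $h(j)=\sqrt j$. Table 3 bounds the left side at the eight vertices, and every value is below $11$. ■

| $J$ | ∅ | {1} | {2} | {1,2} | {3} | {1,3} | {2,3} | {1,2,3} |
|---|---|---|---|---|---|---|---|---|
| Upper bound | 0 | 10 | 8 | 10.06 | 10.67 | 10.57 | 8.25 | 10.31 |

Table 3: The eight vertices in the proof of Theorem 7.
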